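\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\lv}{\operatorname{lv}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ot}{\otimes}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Depth--Width Tradeoff of the\\ Multiscale Single-Index Model}
\author{Claude}
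\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multiscale Single-Index Model (MSIM) is a convolutional target of depth $K$ and filter size $d$ on Gaussian inputs. Bruna \cite{Bru26} showed that end-to-end SGD learns it, and gave a conditional approximation lower bound against one hidden layer. We determine its limiting approximation error at every depth and for every profile of widths $d^{\alpha_1},\dots,d^{\alpha_L}$ with non-integer exponents. The approximating networks may use skip connections, polynomially large weights and arbitrary $1$-Lipschitz activations, including ReLU. Their neurons work at low precision: they are subject to noise of relative size $d^{-o(1)}$.

As $d\to\infty$, the least squared error converges to the probability that a Galton--Watson tree survives $L$ rounds of an explicit pruning, one round per layer. It follows that no polynomial width compensates for one missing layer, at any $K$. The separation holds at constant accuracy, for a target with bounded Lipschitz constant that SGD learns, and it extends to noiseless smooth networks with moderate preactivations. For a ReLU teacher, $L<K$ layers of width $d^\alpha$ leave an error of order $\alpha^{-3((3/2)^L-1)}$. For deep teachers, the error drops from $1$ to $0$ at $\alpha\approx\chi^{K/L}$, where $\chi$ is the mean squared slope of the teacher's activation.
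\end{abstract}

\tableofcontents

\section{Introduction}

A theory of hierarchical learning needs targets that gradient descent learns with a deep network and that shallower networks cannot represent. Bruna \cite{Bru26} proposed the Multiscale Single-Index Model of Oymak and Soltanolkotabi \cite{OS21} for this purpose. Its input is a Gaussian tensor with $D=d^K$ entries, and each of its $K$ layers applies one filter and a nonlinearity $\phi$ to disjoint patches of size $d$. He proved that SGD on all layers at once recovers the filters from $\widetilde O(d^{K-1})$ samples.

Much less is known about the necessity of depth. The lower bound in \cite{Bru26} concerns a single hidden layer and assumes that certain chaos coefficients do not cancel. It leaves open that two hidden layers of polynomial width suffice for every $K$. There is a known obstacle to going further: on Gaussian data, separating all constant depths of unrestricted ReLU networks would solve long-standing problems on threshold circuits \cite{VS20}.

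This obstacle comes from neurons that act as sharp thresholds, resolving polynomially small changes in their input. We consider neurons that resolve only $d^{o(1)}$ levels, which we model by adding noise before and after each activation. In this class we find the entire tradeoff between depth and width, including the constant in the error.

The answer has a simple description. The target is asymptotically an orthogonal sum of polynomials indexed by rooted trees, and the energy of a tree is its probability under a branching process. Each non-root vertex of the tree carries a summation index in $[d]$. A layer of width $d^\alpha$ can enumerate fewer than $\alpha$ indices at once. It can therefore sum out a vertex when that vertex, its ancestors and its remaining descendants carry fewer than $\alpha$ indices. We prove that networks can do nothing better than repeat this step.

The main difficulty is cancellation. The chain rule writes a derivative of the network as a sum over ways of grouping the leaves of the tree, layer by layer, and the individual terms may be far larger than their sum. We avoid estimating them. Whenever a layer produces a term ahead of the pruning schedule, we cancel it by shifting that layer's noise. The required shift is small, and a network that tolerates noise is insensitive to small shifts.

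\paragraph{Related Works.}
Separations between one and two hidden layers go back to \cite{ES16,Dan17}; see \cite{BGO26} for Gaussian inputs and \cite{SL22} for a version with a training guarantee. Telgarsky \cite{Tel16} separates distant depths with highly oscillating functions. Safran \cite{Saf26} recently separated consecutive depths of ReLU networks exponentially, with no precision assumption, using a target and an input distribution built recursively for that purpose. We restrict the networks instead, and keep Gaussian data and a target with random filters.

Besides \cite{Bru26}, the closest work is that of Ren, Wang and Lee \cite{RWL26}. They separate constant from logarithmic depth for Boolean targets learned layer by layer, against networks with analytic activations and controlled spectral norms. They replace activations by polynomials, as we do in Section~\ref{sec:lower}, and conclude because their target has very high degree. The MSIM is close to a polynomial of constant degree, so degree alone gives no bound here. To our knowledge, no earlier result identifies the limiting error of a deep target as a function of all the widths.

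The branching process appears in \cite[Section 4.6]{Bru26}, where the size of its last generation describes the energy of each chaos. We use the whole genealogy. Our tree polynomials resemble those behind depth hierarchies for algebraic circuits \cite{LST21}, and our pruning rule is analogous to the bounded-depth treewidth that governs \emph{monotone} circuits \cite{KPR22,BCCD25}. Those results concern exact computation, and monotone circuits have no cancellation. Replacing ranks by norms when coefficients are bounded is an old idea \cite{Mor73,Raz03}. The random great circles and the cutoff in Section~\ref{sec:lower} adapt tools from the study of polynomial threshold functions \cite{Kan11,KM22}. Noisy analog neurons were studied in \cite{MO98}.

\paragraph{Notation.}
Limits are taken as $d\to\infty$, with $\phi$, $K$, $L$ and the width exponents fixed. We write $G$ for a standard Gaussian, $\Phi$ for its distribution function, and $h_j=\He_j/\sqrt{j!}$ for the orthonormal Hermite polynomials. For a vector or tensor, $\|\cdot\|$ is the Euclidean (Frobenius) norm. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. A quantity is \emph{negligible} if it is smaller than every power of $d$.

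\section{Setup and Main Results}

\subsection{The Target and the Approximating Networks}

Let $X\in(\R^d)^{\ot K}\cong\R^D$ have independent $N(0,1)$ entries, and let $\theta_1,\dots,\theta_K\in\R^d$ be unit vectors. Starting from $Z^{(0)}=X$, put
\[
Y^{(r)}_{i_{r+1},\dots,i_K}=\sum_{j=1}^d\theta_r(j)\,Z^{(r-1)}_{j,i_{r+1},\dots,i_K},\qquad Z^{(r)}=\phi(Y^{(r)}),\qquad f_\theta(X)=Z^{(K)}.
\]

\begin{assumption}[Activation]\label{ass:phi}
The function $\phi$ is Lipschitz and not affine, $\E\phi(G)=0$, and $\E\phi(G)^2=1$.
\end{assumption}

Write $\phi=\sum_j\hat\phi_jh_j$ and $\lambda_j=\hat\phi_j^2$. Then $(\lambda_j)$ is a probability law on $\{1,2,\dots\}$. Its support is unbounded, since a Lipschitz polynomial is affine. Its mean is $\chi:=\E\phi'(G)^2\in(1,\infty)$.

\begin{assumption}[Incoherence]\label{ass:inc}
We have $\vartheta:=\max_{r,j}|\theta_r(j)|\le d^{-1/2+o(1)}$ and $\max_r|\sum_j\theta_r(j)|\le d^{o(1)}$.
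\end{assumption}

Uniformly random directions satisfy both bounds, with $\log d$ in place of $d^{o(1)}$, with probability tending to one. Both assumptions are in force throughout.

A \emph{noisy network} with $L$ hidden layers has neurons
\begin{equation}\label{eq:neuron}
z_k=\varrho_k(u_k+\xi_k)+\xi_k'.
\end{equation}
The preactivation $u_k$ is an affine function of $X$ and of the neurons in all earlier layers. Each $\varrho_k$ is an arbitrary $1$-Lipschitz function, and the $\xi_k,\xi_k'$ are independent standard Gaussians. The output $V$ is an affine function of $X$ and of all the neurons. The network may depend on $\theta$.

\begin{definition}[Low precision]\label{def:low}
Let $\ba=(\alpha_1,\dots,\alpha_L)$. A sequence $(V_d)$ of noisy networks is a \emph{low-precision sequence of shape $\ba$} if layer $\ell$ has at most $d^{\alpha_\ell}$ neurons, the weights are at most $d^{O(1)}$ in absolute value, and $\max_k|u_k|\le d^{o(1)}$ with probability at least $1-1/d$.
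\end{definition}

The unit noise is a normalization. After rescaling, the definition covers any ReLU network that is run with noise of size $\varsigma$ and has preactivations at most $d^{o(1)}\varsigma$. Each neuron thus carries $o(\log d)$ significant bits. With $d^{O(1)}$ in place of $d^{o(1)}$, the class would simulate all ReLU networks of polynomial size and weights, and for $L\ge4$ a depth hierarchy would meet the obstacle of \cite{VS20}.

\subsection{Main Results}

\paragraph{The pruning formula.}
A \emph{tree} is a finite rooted tree whose leaves all have depth $K$. A vertex $v$ has depth $|v|$ and height $K-|v|$, and $\lv(v)$ is the set of leaves at or below it.

\begin{definition}[Pruning]\label{def:prune}
Let $\B_0$ be the set of vertices with $|\lv(v)|\ge2$. For $1\le\ell\le L$, put
\[
\cost_\ell(v)=|v|+\#\{\text{proper descendants of $v$ in }\B_{\ell-1}\},\qquad
\B_\ell=\{v\in\B_{\ell-1}:\cost_\ell(v)>\alpha_\ell\}.
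\]
The tree \emph{survives} if $\B_L\ne\emptyset$.
\end{definition}

A vertex of $\B_{\ell-1}$ costs no more than its parent. Hence each $\B_\ell$ is closed under taking ancestors, and survival means that the root lies in $\B_L$. Let $\mathsf T$ consist of generations $0,\dots,K$ of the Galton--Watson tree with offspring law $(\lambda_j)$, and set
\[
\Err(\ba):=\PP(\mathsf T\text{ survives}).
\]

\begin{theorem}[Exact depth--width tradeoff]\label{thm:main}
Let $K,L\ge1$, and let $\alpha_1,\dots,\alpha_L$ be positive non-integers.
\begin{enumerate}
\item[(a)] Every low-precision sequence of shape $\ba$ satisfies $\liminf_d\E(f_\theta-V_d)^2\ge\Err(\ba)$.
\item[(b)] Some low-precision sequence of ReLU networks of shape $\ba$ satisfies $\lim_d\E(f_\theta-V_d)^2=\Err(\ba)$.
\end{enumerate}
\end{theorem}

All width exponents below are non-integers. Bounds at integer exponents follow by monotonicity.

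\paragraph{Separation of consecutive depths.}
The error vanishes exactly when the student contains the teacher's widths, in the teacher's order.

\begin{corollary}[Depth hierarchy]\label{cor:hier}
We have $\Err(\ba)=0$ if and only if there are layers $\ell_1<\dots<\ell_K$ with $\alpha_{\ell_r}>K-r$ for all $r$. In particular, $\Err(\ba)>0$ whenever $L<K$. If $L<K$ and $\phi(x)$ is proportional to $\sin(\omega x)$, then $\Err(\ba)\to1$ as $\omega\to\infty$.
\end{corollary}

\paragraph{Rates.}
Write $\Err_L(\alpha)$ for $\Err(\alpha,\dots,\alpha)$ with $L$ entries. The next two statements describe this limit, so $d\to\infty$ is taken first.

\begin{corollary}[Scaling law]\label{cor:scal}
Suppose $\sum_{j\ge J}\lambda_j\asymp J^{-p}$ with $p>1$. For $1\le L<K$ and $\alpha\to\infty$,
\[
\Err_L(\alpha)\asymp\alpha^{-(p+p^2+\dots+p^L)}.
\]
\end{corollary}

The centered and normalized ReLU has $\lambda_j\asymp j^{-5/2}$ for even $j\ge2$ and $\lambda_j=0$ for odd $j>1$, so $p=3/2$.

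\begin{corollary}[Deep teachers]\label{cor:deep}
Fix $\delta\in(0,1)$. Let $K\to\infty$ and $\alpha\to\infty$, with $L\ge1$ arbitrary. If $\alpha^L\le\chi^{(1-\delta)K}$, then $\Err_L(\alpha)\to1$. If $\alpha>K$ and $(\alpha/K-1)^L\ge\chi^{(1+\delta)K}$, then $\Err_L(\alpha)\to0$.
\end{corollary}

For fixed $L$, the critical width is therefore $d^{\chi^{K/L+o(K)}}$. A width polynomial in the input dimension corresponds to $\alpha=O(K)$, and then $\Omega(K/\log K)$ layers are needed to capture any fixed fraction of the variance.

\paragraph{Noiseless networks and SGD.}
For smooth activations, the noise can be removed from the hypotheses at the price of a larger exponent.

\begin{corollary}[Noiseless networks]\label{cor:smooth}
Let $\varrho$ have bounded derivatives of every order $j\ge1$, as do $\tanh$, GELU and $\sin$. For all $C,L$ there is $\alpha=\alpha(C,L)$ with the following property. Let $V_d$ be noiseless networks with activation $\varrho$, $L$ hidden layers, at most $d^C$ neurons and weights at most $d^C$. If $\max_k|u_k-\E u_k|\le d^{o(1)}$ with probability at least $1-1/d$, then $\liminf_d\E(f_\theta-V_d)^2\ge\Err_L(\alpha)$, which is positive for $L<K$.
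\end{corollary}

By Gaussian concentration, the condition on the preactivations holds whenever the hidden weight matrices have operator norm $d^{o(1)}$.

We combine this with \cite[Theorem 6.1]{Bru26}. That theorem assumes uniformly random directions, a sufficiently smooth $\phi$ with $\E\phi'(G)\neq0$, and an initialization in a favorable set of constant probability. It states that, with any prescribed confidence, online spherical SGD on the correlation objective uses $\widetilde O(d^{K-1})$ samples and returns unit filters with $\min_r\ip{\tilde\theta_r}{\theta_r}=1-o(1)$.

\begin{corollary}[Learning separation]\label{cor:sgd}
Given such filters, let $\hat\theta_r$ be the projection of $\tilde\theta_r$ orthogonal to $(1,\dots,1)$. Then $\E(f_\theta-f_{\hat\theta})^2\to0$. Thus, for each $K\ge2$, SGD with $K$ layers reaches an accuracy that no polynomial-size sequence with $K-1$ layers, as in Definition~\ref{def:low} or Corollary~\ref{cor:smooth}, attains.
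\end{corollary}

This is the only place where we use a result of \cite{Bru26}.

\section{Tree Expansion of the Wiener Chaos}\label{sec:tree}

We first expand $f_\theta$ over trees. We then bound the correlation of a tree tensor with a product tensor.

\subsection{Tree Polynomials}

Let $\tau$ be a tree with leaves $1,\dots,R$. A \emph{labelling} $\bj$ gives each non-root vertex an index $j_v\in[d]$, with distinct indices on siblings. The \emph{address} $a_v\in[d]^{|v|}$ lists the indices of $v$ and of its non-root ancestors. Addresses of leaves are coordinates of $X$. With $\theta_v:=\theta_{K+1-|v|}$, define
\[
T_\tau=\sum_{\bj}\Big(\prod_{v\neq\mathrm{root}}\theta_v(j_v)\Big)e_{a_1}\ot\dots\ot e_{a_R},\qquad
p_\tau(X)=|\mathrm{Aut}\,\tau|^{-1/2}\ip{T_\tau}{X^{\ot R}}.
\]
Distinct labellings give distinct basis tensors, so $\|T_\tau\|\le1$. Distinct leaves have distinct addresses, so $p_\tau$ is multilinear. Integration by parts gives, for smooth $g$ with bounded derivatives,
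\begin{equation}\label{eq:stein}
\E[g\,p_\tau]=|\mathrm{Aut}\,\tau|^{-1/2}\,\E\ip{\nabla^Rg(X)}{T_\tau}.
\end{equation}

\begin{proposition}[Energy of a tree]\label{prop:tree}
The polynomials of non-isomorphic trees are orthogonal, and $1\ge\|p_\tau\|_2\to1$. Moreover $\|f_\theta\|_2\to1$ and $\E[f_\theta\,p_\tau]\to c_\tau$, where $c_\tau^2=\PP(\mathsf T\cong\tau)$.
\end{proposition}

\begin{proof}
Let $Y_r,Z_r$ denote single entries of $Y^{(r)},Z^{(r)}$. We first show that $\|Y_r-G\|_2\le d^{-\Omega(1)}$ under some coupling. This is exact for $r=1$. If it holds for $r-1$, then $\E Z_{r-1}$ and $\operatorname{Var}Z_{r-1}-1$ are $d^{-\Omega(1)}$, and so is $\E Y_r$ by Assumption~\ref{ass:inc}. All these variables are $O(1)$-Lipschitz functions of $X$ with bounded means, so they have bounded moments. The Wasserstein form of the Berry--Esseen theorem \cite{CGS11} gives a coupling with $\|Y_r-G\|_1\le O(\vartheta)+d^{-\Omega(1)}$. Interpolating between $L^1$ and $L^4$ completes the induction. In particular, $\|f_\theta\|_2\to1$.

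We prove the other claims by induction on $K$, starting at $K=0$ with $p=Z_0=X$ and $c=1$. Let the root have subtrees $\tau_1,\dots,\tau_b$, and let $m$ be the product of the factorials of their multiplicities. With $X^{(1)},\dots,X^{(d)}$ the independent slices of $X$ along its last index,
\[
p_\tau=m^{-1/2}\sum_{j_1,\dots,j_b\text{ distinct}}\ \prod_{i=1}^b\theta_K(j_i)\,p_{\tau_i}(X^{(j_i)}).
\]
The factors are centered. Two such products are therefore orthogonal unless they place the same subtrees on the same slices. This gives the orthogonality and
\[
\|p_\tau\|_2^2=\prod_i\|p_{\tau_i}\|_2^2\sum_{\text{distinct}}\prod_i\theta_K(j_i)^2,
\]
where the last sum is at most $1$ and tends to $1$.

Fix $t\in\R$. Uniformly in $j$, we have $\E[e^{\mathrm it\theta_K(j)Z_{K-1}}p_{\tau_i}]=\theta_K(j)(\mathrm it\,c_{\tau_i}+o(1))$. The $d-b$ slices not used by a product contribute the factor $e^{-t^2/2}+o(1)$, again uniformly. Hence
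\[
\E[e^{\mathrm itY_K}p_\tau]\to(\mathrm it)^be^{-t^2/2}\,m^{-1/2}\prod_ic_{\tau_i}
=\E[e^{\mathrm itG}h_b(G)]\,\sqrt{b!/m}\,\prod_ic_{\tau_i}.
\]
Finite combinations $g$ of the functions $e^{\mathrm itx}$ are dense in Gaussian $L^2$, and $\|(\phi-g)(Y_K)\|_2\to\|(\phi-g)(G)\|_2$. Thus $\E[f_\theta p_\tau]\to c_\tau:=\hat\phi_b\sqrt{b!/m}\prod_ic_{\tau_i}$. The square of this identity is the recursion for $\PP(\mathsf T\cong\tau)$.
\end{proof}

\subsection{Overlap with Product Tensors}

We will need to delete a few addresses from $T_\tau$. Give each internal vertex a set $F_v\subseteq[d]^{|v|}$ of \emph{forbidden} addresses. Define linear maps $\iota_v:\R^{[d]^{|v|}}\to(\R^D)^{\ot\lv(v)}$ as follows. For a leaf, $\iota_v$ is the identity. If $v$ has children $w_1,\dots,w_b$, then
\begin{equation}\label{eq:iota}
\iota_ve_a=\mathbf 1\{a\notin F_v\}\sum_{j_1,\dots,j_b\text{ distinct}}\ \bigotimes_{i=1}^b\theta_{w_i}(j_i)\,\iota_{w_i}e_{(j_i,a)}.
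\end{equation}
The tensor $T^F:=\iota_{\mathrm{root}}(1)$ is the part of $T_\tau$ that uses no forbidden address. Therefore
\begin{equation}\label{eq:TF}
\|T_\tau-T^F\|^2\le\sum_v|F_v|\,\vartheta^{2|v|}.
\end{equation}

A \emph{cover} of $S\subseteq[R]$ is a set $\mathcal A$ of vertices whose leaf sets partition $S$. We put $\iota_{\mathcal A}=\bigotimes_{v\in\mathcal A}\iota_v$. The \emph{top vertices} of $S$ are the highest vertices with $\lv(v)\subseteq S$. They form a cover, whose map we denote by $\iota_S$. By \eqref{eq:iota}, $\iota_v$ is $\bigotimes_i\iota_{w_i}$ composed with a matrix whose columns are orthogonal and have norm at most $1$. Iterating, if $\mathcal A,\mathcal A'$ cover the same set and each vertex of $\mathcal A'$ lies at or below a vertex of $\mathcal A$, then
\begin{equation}\label{eq:refine}
\iota_{\mathcal A}=\iota_{\mathcal A'}\,\mathsf C\qquad\text{with}\qquad\|\mathsf C\|_{\mathrm{op}}\le1.
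\end{equation}
In particular, all these maps are contractions. A partition \emph{splits} $v$ if none of its blocks contains $\lv(v)$.

\begin{lemma}[Each split vertex costs a factor $\vartheta$]\label{lem:overlap}
Let $\lv(v)\subseteq S$, and let $\pi$ be a partition of $S$ that splits $v$ and at least $\beta$ proper descendants of $v$. Let $\mathcal O$ consist of those top vertices of the blocks that do not lie below $v$. For tensors $A_I\in(\R^D)^{\ot I}$, $I\in\pi$, put $y_a=(\iota_ve_a\ot\iota_{\mathcal O})^*\bigotimes_IA_I$. Then
\[
\sum_{a\in[d]^{|v|}}\|y_a\|\le\vartheta^\beta\prod_{I\in\pi}\|\iota_I^*A_I\|.
\]
\end{lemma}

\begin{proof}
Since $v$ is split, $\{v\}\cup\mathcal O$ is a cover of $S$. Let $\mathcal I$ be the set of top vertices of blocks that lie below $v$, and let $\mathcal M$ be the set of split proper descendants of $v$. The vertices of $\mathcal M$ are exactly those strictly between $v$ and $\mathcal I$. The array $\iota_I^*A_I$ is indexed by the addresses of the top vertices of $I$. Expanding \eqref{eq:iota} down to $\mathcal I$ and dropping all constraints on the labels gives
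\[
\sum_a\|y_a\|\le\sum_{a}\ \sum_{(j_w)_{w\in\mathcal M\cup\mathcal I}}\ \prod_{w\in\mathcal M\cup\mathcal I}|\theta_w(j_w)|\ \prod_{I\in\pi}b_I(a,\bj).
\]
Here $b_I$ is the norm of the slice of $\iota_I^*A_I$ in which the vertices of $\mathcal I$ have the addresses prescribed by $(a,\bj)$. Its variables are the $j_w$ with $\lv(w)\cap I\ne\emptyset$, together with $a$ if $\lv(v)\cap I\neq\emptyset$. Different values of these variables select disjoint slices, so the $\ell^2$ norm of $b_I$ is at most $\|\iota_I^*A_I\|$.

Bound $|\theta_w(j_w)|$ by $\vartheta$ for $w\in\mathcal M$. Every variable still occurs in at least two factors. Indeed, $a$ and the $j_w$ with $w\in\mathcal M$ occur in at least two of the $b_I$, while $j_w$ with $w\in\mathcal I$ occurs in one $b_I$ and in $|\theta_w(j_w)|$. Such a sum is at most the product of the $\ell^2$ norms of its factors. This case of Finner's inequality \cite{Fin92} follows by summing one variable at a time, using H\"older's inequality and $\|\cdot\|_{\ell^q}\le\|\cdot\|_{\ell^2}$ for $q\ge2$.
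\end{proof}

\section{Derivatives of a Network Miss the Surviving Trees}\label{sec:core}

This section contains the central argument, which is deterministic. Consider a network with smooth activations and neurons
\begin{equation}\label{eq:shift}
z_k=\varrho_k(u_k)+\eta_k,
\end{equation}
with at most $d^{\alpha_\ell}$ neurons in layer $\ell$. We regard the $u_k$ and $V$ as functions of $(x,\eta)$. We write $\nabla$ for the derivative in all these variables and $\nabla_x$ for the derivative in $x$ alone.

\begin{proposition}[Pointwise decorrelation]\label{prop:core}
Let $\tau$ be a surviving tree with $R$ leaves. Put $g=\min_\ell(\lceil\alpha_\ell\rceil-\alpha_\ell)$ and $c=g/(16(R+1))$. For large $d$, the following holds for every such network. At any point $(x,\eta)$ where
\begin{equation}\label{eq:tame}
|\varrho_k^{(j)}(u_k)|\le d^c\quad\text{and}\quad\|\nabla^ju_k\|\le d^c\qquad\text{for all $k$ and }1\le j\le R,
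\end{equation}
we have $|\ip{\nabla_x^RV}{T_\tau}|\le d^{-c}\max_{1\le j\le R}\|\nabla^jV\|$.
\end{proposition}

\begin{proof}
Constants $C$ depend only on $\tau$ and $L$. Call $S\subseteq[R]$ \emph{$\ell$-premature} if it contains $\lv(v)$ for some $v\in\B_\ell$. Such a set has at least two elements and is also $\ell'$-premature for $\ell'\le\ell$. We count $V$ as a preactivation of layer $L+1$.

\medskip\noindent\textbf{Step 1: The censored chain rule.}
For nonempty $S\subseteq[R]$ we define tensors in $(\R^D)^{\ot S}$, layer by layer. If $u=b+\ip{w}{x}+\sum_kw_kz_k$ is a preactivation, let
\[
\tilde u[S]=\mathbf 1\{|S|=1\}\,w+\sum_kw_k\,\tilde z_k[S].
\]
For a neuron $k$ of layer $\ell$, form the sum over partitions of $S$
\begin{equation}\label{eq:faa}
\sum_{\pi}\varrho_k^{(|\pi|)}(u_k)\bigotimes_{I\in\pi}\tilde u_k[I].
\end{equation}
If $S$ is $\ell$-premature, call this sum $\Delta_k[S]$ and set $\tilde z_k[S]=0$. Otherwise, call it $\tilde z_k[S]$ and set $\Delta_k[S]=0$. This is the Fa\`a di Bruno recursion for $\nabla_x^{|S|}$ with the premature terms removed. By construction,
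\begin{equation}\label{eq:zero}
\tilde u[S]=0\qquad\text{if $u$ is in layer $\ell$ and $S$ is $(\ell-1)$-premature.}
\end{equation}
Since the root lies in $\B_L$, this includes $\tilde V[[R]]=0$.

\medskip\noindent\textbf{Step 2: Censoring is a shift of the noise.}
Fix $x_1,\dots,x_R\in\R^D$ and write $x_S=\bigotimes_{i\in S}x_i$. For $t\in\R^R$, evaluate the network at
\[
x(t)=x+\sum_it_ix_i,\qquad\eta_k(t)=\eta_k-\sum_S\ip{\Delta_k[S]}{x_S}\prod_{i\in S}t_i.
\]
By induction over the layers, the derivative $\prod_{i\in I}\partial_{t_i}$ at $t=0$ sends $u$ to $\ip{\tilde u[I]}{x_I}$ and $z_k$ to $\ip{\tilde z_k[I]}{x_I}$. We can also compute this derivative by applying the chain rule once, to the composition of $u$ with $t\mapsto(x(t),\eta(t))$. Comparing the two results gives
\begin{equation}\label{eq:expand}
\tilde u[I]-\nabla_x^{|I|}u=\sum_{m\ge1}(-1)^m\sum_{\{S_1,\dots,S_m\}}\ \sum_{k_1,\dots,k_m}
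\Big(\bigotimes_{i=1}^m\Delta_{k_i}[S_i]\Big)\ot\partial_{\eta_{k_1}}\!\cdots\partial_{\eta_{k_m}}\nabla_x^{|S_0|}u.
\end{equation}
Here $S_1,\dots,S_m$ are disjoint subsets of $I$ of size at least two, and the last factor occupies the modes $S_0=I\setminus\bigcup_{i\ge1}S_i$.

\medskip\noindent\textbf{Step 3: Small shifts have small effects.}
Let $J_{\ell,S}$ be the matrix whose rows are $\iota_S^*\Delta_k[S]$, for $k$ in layer $\ell$. Starting from empty forbidden sets, we will enlarge them in $L$ rounds. Round $\ell$ changes $F_v$ only for $v\in\B_\ell$, adds at most $Cd^{|v|-g/2}$ addresses to it, and ensures that
\begin{equation}\label{eq:inv}
\|J_{\ell,S}\|_{\mathrm{op}}\le d^{-g/8}\quad\text{for all $S$, even after further enlargements of the $F_v$, }v\in\B_\ell.
\end{equation}
The sets $\B_\ell$ decrease, so later rounds preserve \eqref{eq:inv}.

Suppose that rounds $1,\dots,\ell-1$ are complete, and let $u$ be a preactivation of layer $\ell$. In \eqref{eq:expand}, fix the sets $S_i$ and the layers $\ell_i<\ell$ of the neurons $k_i$. Applying $\iota_{S_1}^*\ot\dots\ot\iota_{S_m}^*\ot\mathrm{Id}$ to the resulting sum gives the image of a sub-array of $\nabla^{m+|S_0|}u$ under $J_{\ell_1,S_1}^\top\ot\dots\ot J_{\ell_m,S_m}^\top\ot\mathrm{Id}$. By \eqref{eq:refine}, applying $\iota_I^*$ instead gives a norm that is no larger. Hence
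\begin{equation}\label{eq:close}
\big\|\iota_I^*\big(\tilde u[I]-\nabla_x^{|I|}u\big)\big\|\le Cd^{-g/8}\max_{1\le j\le R}\|\nabla^ju\|.
\end{equation}
In particular, \eqref{eq:tame} gives $\|\iota_I^*\tilde u_k[I]\|\le2d^c$ for every neuron $k$ of layer $\ell$.

\medskip\noindent\textbf{Step 4: Round $\ell$.}
Fix an $\ell$-premature $S$, as otherwise $J_{\ell,S}=0$. Choose $v\in\B_\ell$ with $\lv(v)\subseteq S$ and with no proper descendant in $\B_\ell$. Let $\beta$ be its number of proper descendants in $\B_{\ell-1}$. The cost of $v$ is an integer larger than $\alpha_\ell$, so
\begin{equation}\label{eq:gap}
|v|+\beta\ge\alpha_\ell+g.
\end{equation}
By \eqref{eq:zero}, a partition $\pi$ contributes to \eqref{eq:faa} only if it splits every vertex of $\B_{\ell-1}$. Fix such a $\pi$. Apply Lemma~\ref{lem:overlap} to the $\pi$-term of neuron $k$, including its scalar factor, and call the resulting vectors $y_{k,a}$. Step 3 gives
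\[
\sum_a\|y_{k,a}\|\le\rho:=(2d^c)^{R+1}\vartheta^\beta\qquad\text{for every }k.
\]
Add to $F_v$ every address with
\[
\sum_k\|y_{k,a}\|>\rho\,d^{\alpha_\ell-|v|+g/2}.
\]
There are at most $d^{\alpha_\ell}$ neurons, so at most $d^{|v|-g/2}$ addresses are added. On the remaining addresses, we have bounded both the row sums and the column sums of the matrix $(\|y_{k,a}\|)$. Its operator norm dominates that of the block matrix $(y_{k,a})$. Schur's test and \eqref{eq:gap} therefore give
\begin{equation}\label{eq:schur}
\big\|(y_{k,a})_{k,\ a\notin F_v}\big\|_{\mathrm{op}}^2\le\rho^2d^{\alpha_\ell-|v|+g/2}\le d^{g/8-g/2+o(1)}.
\end{equation}

This bound is stable under enlargements at vertices of $\B_\ell$. No vertex at or below $\mathcal O$, and no proper descendant of $v$, belongs to $\B_\ell$. Such an enlargement thus leaves $\iota_{\mathcal O}$ unchanged and only sets some columns of $\iota_v$ to zero. By \eqref{eq:refine}, $\iota_S$ is $\iota_v\ot\iota_{\mathcal O}$ composed with a contraction. So \eqref{eq:schur} bounds the contribution of $\pi$ to $J_{\ell,S}$ by $d^{-3g/16+o(1)}$. Treating all pairs $(S,\pi)$ in this way and summing over $\pi$ proves \eqref{eq:inv}.

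\medskip\noindent\textbf{Step 5: The output.}
After round $L$, apply \eqref{eq:close} with $u=V$ and $I=[R]$. Since $\tilde V[[R]]=0$, its left side equals $|\ip{\nabla_x^RV}{T^F}|$. By \eqref{eq:TF}, $\|T_\tau-T^F\|\le d^{-g/4+o(1)}$. The claim follows because $c<g/8$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We now reduce Theorem~\ref{thm:main}(a) to Proposition~\ref{prop:core}. Part of the noise is used to make the activations smooth. The rest becomes the variable $\eta$, and the bound on the preactivations then controls the derivatives.

\subsection{Two Regularity Lemmas}

\begin{lemma}[A noisy neuron is a random smooth neuron]\label{lem:quantile}
For every $2$-Lipschitz $\varrho$ there is a smooth function $Q(u,\zeta)$ such that $Q(u,G)$ has the law of $\varrho(u+\xi)+\xi'$ for each $u$, and
\[
|\partial_u^jQ(u,\zeta)|\le C_j(1+|\zeta|)^{C_j}\qquad(j\ge1).
\]
The constants depend only on $j$.
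\end{lemma}

\begin{proof}
The function $\Psi(z,u)=\PP(\varrho(u+\xi)+\xi'\le z)$ is the Gaussian measure of a fixed planar set translated by $(-u,z)$. It is smooth and strictly increasing in $z$. Define $Q$ by $\Psi(Q(u,\zeta),u)=\Phi(\zeta)$, which gives the required law. Evaluate all derivatives at $z=Q(u,\zeta)$, and put $p=\Phi(-|\zeta|)$.

For $i+j\ge1$ we have $|\partial_u^i\partial_z^j\Psi|=|\E[\He_i(\xi)\He_j(\xi')\mathbf 1_E]|$, where $E$ is the event defining $\Psi$ or its complement, whichever has probability $p$. H\"older's inequality with exponent $2+\log(1/p)$ bounds this by $C_{i+j}\,p\,(1+|\zeta|)^{i+j}$. On the other hand, $\varrho(u+\xi)+\xi'$ is a $3$-Lipschitz function of $(\xi,\xi')$, so Gaussian isoperimetry gives $\partial_z\Psi\ge\Phi'(\zeta)/3\ge p/4$. By implicit differentiation, $\partial_u^jQ$ is a universal polynomial in the ratios of derivatives of $\Psi$ to $\partial_z\Psi$.
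\end{proof}

\begin{lemma}[Bounded values imply bounded derivatives]\label{lem:circle}
Let $W$ be a standard Gaussian vector, and let $P_i$ be finitely many polynomials of degree at most $N$. Suppose that, with probability at least $1-\delta$, $|P_i(W)|\le H_i$ for all $i$. Then, with probability at least $1-16N\delta$,
\[
\|\nabla^jP_i(W)\|\le2H_i(C_0N^2)^j\qquad\text{for all $i$ and all }j\ge0,
\]
where $C_0\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $W'$ be an independent copy of $W$. The functions $g_i(t)=P_i(W\cos t+W'\sin t)$ are trigonometric polynomials of degree at most $N$. Except with probability $8N\delta$, they all satisfy $|g_i|\le H_i$ at $8N$ equally spaced points. Bernstein's inequality then gives $\sup|g_i|\le H_i+\frac\pi8\sup|g_i|$, and hence $|g_i^{(j)}(0)|\le2H_iN^j$ for all $j$. For $W$ outside a set of probability $16N\delta$, these bounds have conditional probability at least $1/2$.

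Fix such a $W$ and $1\le j\le N$. As a function of $W'$, the derivative $q=g_i^{(j)}(0)$ is a polynomial of degree at most $j$, with degree-$j$ part $\ip{\nabla^jP_i(W)}{W'^{\ot j}}$. Thus $\|q\|_2\ge\|\nabla^jP_i(W)\|$. The Carbery--Wright inequality \cite{CW01} states that $\PP(|q|\le s\|q\|_2)\le Cjs^{1/j}$ for nonzero $q$. It gives $\|q\|_2\le(2Cj)^j\cdot2H_iN^j$. The cases $j=0$ and $j>N$ are immediate.
\end{proof}

\subsection{Smooth Networks with Output Noise}

\begin{proposition}\label{prop:smooth}
Consider networks \eqref{eq:shift} with independent standard Gaussian $\eta_k$, widths at most $d^{\alpha_\ell}$ and weights at most $d^{O(1)}$. Suppose that $\max_k\sup|\varrho_k^{(j)}|\le d^{o(1)}$ for each $j\ge1$, and that $\max_k|u_k|\le U=d^{o(1)}$ with probability at least $1-d^{-1/2}$. Then $\liminf_d\E(f_\theta-V_d)^2\ge\Err(\ba)$.
\end{proposition}

\begin{proof}
We may restrict attention to those $d$ with $\|V\|_2\le3$, since otherwise the error is eventually larger than $1$. It suffices to prove that $\E[Vp_\tau]\to0$ for each surviving $\tau$. Indeed, Bessel's inequality and Proposition~\ref{prop:tree} then bound the lower limit from below by $\sum c_\tau^2$ over any finite set of surviving trees. Fix $\tau$, let $R$ and $c$ be as in Proposition~\ref{prop:core}, and put $W=(X,\eta)$.

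\medskip\noindent\textbf{Polynomial activations.}
Let $n=\lfloor d^\epsilon\rfloor$ and $N=n^L$, with $\epsilon>0$ so small that $N^{2R+1}\le d^{c/8}$. By Jackson's theorem, the best approximation $\bar\varrho_k$ of degree $n$ to $\varrho_k$ on $[-U-1,U+1]$ has error at most $C_j((U+1)/n)^j\sup|\varrho_k^{(j)}|$ for each fixed $j$. This error is negligible. Replace every $\varrho_k$ by $\bar\varrho_k$. The new preactivations $\bar u_k$ and output $\bar V$ are polynomials in $W$ of degree at most $N$.

Each layer amplifies errors by at most $d^{O(1)}$. So on the event $\Omega_0=\{\max_k|u_k|\le U\}$, all the differences $\bar u_k-u_k$ and $\bar V-V$ are negligible. Markov's inequality for polynomials, applied to $\bar\varrho_k-\varrho_k(0)$, gives $|\bar\varrho_k^{(j)}|\le n^{2j}d^{o(1)}$ on $[-U-1,U+1]$ for $j\ge1$.

Put $H=d^{c/2}$. By Chebyshev's inequality, $\PP(|\bar V|>H)=O(d^{-c})$. Apply Lemma~\ref{lem:circle} to the $\bar u_k$, with bound $U+1$, and to $\bar V$, with bound $H$. We obtain an event $\Omega\subseteq\Omega_0$ with $\PP(\Omega^{\mathsf c})=O(Nd^{-c})$. On $\Omega$, the new network satisfies \eqref{eq:tame}, and $\|\nabla^j\bar V\|\le2H(\Lambda/2)^j$ for all $j$, where $\Lambda=2C_0N^2$. Proposition~\ref{prop:core} gives
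\begin{equation}\label{eq:ongood}
|\ip{\nabla_x^R\bar V}{T_\tau}|\le2H\Lambda^Rd^{-c}\qquad\text{on }\Omega.
\end{equation}

\medskip\noindent\textbf{Cutoff.}
The polynomial $\bar V$ may be very large outside $\Omega$, so we cut it off before integrating by parts. Let $\mathbf P=(\Lambda^{-j}\nabla^j\bar V)_{0\le j\le N}$. Differentiation shifts the components of $\mathbf P$, so $\|\nabla^j\mathbf P\|\le\Lambda^j\|\mathbf P\|$ everywhere. Take a smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,7]$ and to $0$ on $[8,\infty)$, and set
\[
V^\circ=\psi(\|\mathbf P\|^2/H^2)\,\bar V.
\]
The product and chain rules give $\|\nabla^jV^\circ\|\le C_jH\Lambda^j$ everywhere, for each $j\ge0$. On $\Omega$ we have $\|\mathbf P\|^2\le6H^2$, so $V^\circ=\bar V$ near each point of $\Omega$. By \eqref{eq:stein} and \eqref{eq:ongood},
\[
|\E[V^\circ p_\tau]|\le CH\Lambda^R\big(d^{-c}+\PP(\Omega^{\mathsf c})\big)\le CN^{2R+1}d^{-c/2}\to0.
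\]
Finally, $\|p_\tau\|_4\le3^{R/2}$ by hypercontractivity. H\"older's inequality gives
\[
|\E[(V-V^\circ)p_\tau]|\le o(1)+C\|V\|_2\,\PP(\Omega^{\mathsf c})^{1/4}+CH\,\PP(\Omega^{\mathsf c})^{3/4}\to0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:smooth}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Multiply each neuron \eqref{eq:neuron} by $\sqrt2$ and divide its outgoing weights by $\sqrt2$. Its output noise is now a sum of two independent standard Gaussians. By Lemma~\ref{lem:quantile}, the joint law of $X$, the preactivations and the output is unchanged if we replace the neurons by
\[
z_k=Q_k(u_k,\zeta_k)+\eta_k,
\]
with independent standard Gaussians $\zeta_k,\eta_k$. Call $\zeta$ good if $\max_k|\zeta_k|\le\log d$ and, given $\zeta$, the bound on the preactivations in Definition~\ref{def:low} fails with probability at most $d^{-1/2}$. A union bound and Markov's inequality show that $\zeta$ is good with probability $1-o(1)$. Hence some good $\zeta$ has conditional error at most $(1+o(1))\E(f_\theta-V_d)^2$. With this $\zeta$ fixed, Proposition~\ref{prop:smooth} applies.
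\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Absorb $\E u_k$ into the activation of neuron $k$. Replace each neuron by the average of $d^{C'}$ copies with independent output noise, as in \eqref{eq:shift}. Each average has Gaussian noise of size $d^{-C'/2}$, and the network amplifies perturbations by at most $O(d^{2CL})$. For an integer $C'$ large in terms of $C$ and $L$, the output changes by $o(1)$ in $L^2$, and all preactivations change by at most $1$ except with negligible probability. Apply Proposition~\ref{prop:smooth} with any non-integer $\alpha>C+C'$.
\end{proof}

\begin{remark}[One hidden layer]
For $L=1$, the lower bound also holds for sums of $d^\alpha$ arbitrary square-integrable ridge functions. This is the class considered in \cite{Bru26}, and no non-cancellation hypothesis is needed. To see this, color the leaves of a surviving tree alternately, in planar order. The two color classes split every vertex of $\B_0$. By Lemma~\ref{lem:overlap} at the root, the corresponding flattening of $T_\tau$ has operator norm at most $\vartheta^{\lceil\alpha\rceil}$. The same flattening of the $R$-th Hermite tensor of $V$ has rank at most $d^\alpha$. Therefore $|\E[Vp_\tau]|\le C_Rd^{\alpha/2}\vartheta^{\lceil\alpha\rceil}\|V\|_2=o(\|V\|_2)$.
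\end{remark}

\section{The Matching Construction}\label{sec:upper}

We prove Theorem~\ref{thm:main}(b) by following the pruning schedule. The construction adds up polynomially many products with coefficients of bounded Euclidean norm. A systematic error in the products would be amplified, so we use essentially unbiased multiplication gates.

\begin{lemma}[Multiplication by noisy ReLUs]\label{lem:gate}
Fix $t\ge1$ and $A=(\log d)^{C}$ with $C\ge1$. There is a random single layer of polylogarithmically many noisy ReLU neurons, with polylogarithmic weights, whose output $\mathsf g(y)$ has the following properties for $y\in\R^t$ with $\sum_i|y_i|\le A$. The preactivations are at most $4A$, the bias $\E\mathsf g(y)-\prod_iy_i$ is uniformly negligible, and $\|\mathsf g(y)-\E\mathsf g(y)\|_p\le\sqrt p/\log d$ for all $p\ge2$. Expectations are over the weights and the noise.
\end{lemma}

\begin{proof}
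By polarization, $\prod_iy_i$ is a fixed linear combination of powers $s^t$, where $s=\sum_i\pm y_i\in[-A,A]$. Let $\psi$ be $\He_t$ times a smooth cutoff that equals $1$ on $[-2A,2A]$ and vanishes outside $[-3A,3A]$. Then $\psi(s)=\int\psi''(b)(s-b)_+\,db$. For $b$ uniform on $[-3A,3A]$, the weighted neuron
\[
6A\,\psi''(b)\big((s-b+\xi)_++\xi'\big)
\]
has mean $\E\psi(s+\xi)$, which differs negligibly from $\E\He_t(s+\xi)=s^t$. Its subgaussian norm is polylogarithmic. Average a sufficiently large polylogarithmic number of independent copies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For a finite set $\mathcal F$ of non-isomorphic trees, Proposition~\ref{prop:tree} gives
\[
\Big\|f_\theta-\sum_{\tau\in\mathcal F}c_\tau p_\tau\Big\|_2^2\to1-\sum_{\tau\in\mathcal F}c_\tau^2.
\]
It is therefore enough to approximate $p_\tau$, for each non-surviving $\tau$ and to any fixed accuracy, with $d^{\lfloor\alpha_\ell\rfloor}\operatorname{polylog}d$ neurons in layer $\ell$ and with polylogarithmic weights and preactivations. We then place these networks in parallel, and let $\mathcal F$ and the accuracy grow slowly with $d$. Part (a) turns the resulting upper limit into a limit. If $\tau$ has one leaf, then $p_\tau$ is linear and needs no neuron. Assume that it has more.

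\medskip\noindent\textbf{Removing the constraint on siblings.}
For each $r$, partition $[d]$ into $O(q)$ sets, on each of which $\theta_r$ has squared norm at most $2/q$. Deleting the labellings in which two siblings use the same set changes $p_\tau$ by $O_\tau(q^{-1/2})$ in $L^2$. What remains is a sum of boundedly many polynomials, one for each assignment of sets $J_v$ to the non-root vertices with distinct sets on siblings. Up to the factor $|\mathrm{Aut}\,\tau|^{-1/2}$, each has the form $y_{\mathrm{root}}=\prod_wy_w$, with $w$ ranging over the children of the root, where
\[
y_v(a)=\sum_{j\in J_v}\theta_v(j)\prod_{w\text{ child of }v}y_w(j,a).
\]
Here $a$ is an address of the parent of $v$, and for a leaf the product is replaced by $X_{(j,a)}$. If $v\notin\B_0$, then $y_v(a)$ is linear in $X$ and is available to every layer.

\medskip\noindent\textbf{The network.}
Call $v$ a \emph{head} of round $\ell$ if $v\in\B_{\ell-1}\setminus\B_\ell$ and $v$ is either the root or a child of a vertex in $\B_\ell$. Its \emph{cluster} consists of $v$ and its descendants in $\B_{\ell-1}$. Its \emph{exits} are the children of cluster vertices that are not in the cluster. Each exit is a head of an earlier round or lies outside $\B_0$. Expanding the recursion through the cluster gives
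\begin{equation}\label{eq:cluster}
y_v(a)=\sum_{\bj}\theta_{\bj}\prod_{w\text{ exit}}y_w(a_w'),\qquad\sum_{\bj}\theta_{\bj}^2\le1,
\end{equation}
where $\bj$ labels the non-root vertices of the cluster and $a'_w$ is the resulting address of the parent of $w$. There are at most $d^{\cost_\ell(v)}\le d^{\lfloor\alpha_\ell\rfloor}$ pairs $(a,\bj)$. For each pair, place an independent gate from Lemma~\ref{lem:gate} in layer $\ell$. The sum \eqref{eq:cluster} is then available to later layers. The root is a head because $\tau$ does not survive, and its sum is the output.

\medskip\noindent\textbf{The error.}
First replace each gate by the exactly unbiased gate $\prod_iy_i+e$, where
\[
e=(\mathsf g(y)-\E\mathsf g(y))\,\mathbf 1\Big\{\sum_i|y_i|\le A\Big\}
\]
and the expectation is taken at fixed $y$. Call the resulting values $\hat y_v(a)$. They are centered, by induction. Within \eqref{eq:cluster}, the vectors $(\hat y_w(a'),y_w(a'))$ for distinct $(w,a')$ use disjoint inputs and gates, so they are independent. Distinct $\bj$ use distinct collections of these vectors. Given the earlier layers, the errors $e_{\bj}$ are independent and centered. All cross terms therefore vanish, and induction gives
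\[
\|\hat y_v(a)-y_v(a)\|_2^2=\sum_{\bj}\theta_{\bj}^2\Big(\Big\|\prod_w\hat y_w-\prod_wy_w\Big\|_2^2+\|e_{\bj}\|_2^2\Big)=O((\log d)^{-2}).
\]

Consider a homogeneous multilinear form of degree $t$, with coefficients of Euclidean norm at most $1$, in independent centered variables of $L^p$ norm at most $m$. By symmetrization and hypercontractivity \cite[Chapter 10]{OD14}, its $L^p$ norm is at most $(C\sqrt p\,m)^t$. Hence $\|\hat y_v(a)\|_p\le(C_\tau p)^{C_\tau}$ for all $p\ge2$, with $C_\tau$ independent of $A$. If $A$ is a large enough power of $\log d$, then every gate receives an input with $\sum_i|y_i|\le A/2$, except with negligible probability.

On that event, the true and the unbiased networks differ negligibly, because the true gates have polylogarithmic Lipschitz constants. The complementary event contributes negligibly to the error, because both outputs have polynomially bounded fourth moments. By Markov's inequality, we can fix the random weights so that the error remains $o(1)$ and the preactivations are at most $4A$ except with negligible probability.
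\end{proof}

\section{Consequences of the Pruning Formula}

Let $\nu_n$ be the size of generation $n$ of the branching process. Whether a vertex of given height lies in $\B_\ell$ depends only on its own subtree. Let $q_\ell(r)$ be the probability of this event at height $r$. Then $q_0(1)=1-\lambda_1>0$, and $\Err=q_L(K)\ge q_L(r)$ for all $r\le K$. A vertex with more than $\alpha_\ell$ proper descendants in $\B_{\ell-1}$ lies in $\B_\ell$, so
\begin{equation}\label{eq:rec}
q_\ell(r+n)\ge\PP\big(\mathrm{Bin}(\nu_n,q_{\ell-1}(r))>\alpha_\ell\big).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:hier}]
Suppose that the layers $\ell_r$ exist. By induction on $r$, no vertex of height at most $r$ remains after round $\ell_r$: at that round, a vertex of height $r$ has no remaining descendant and costs $K-r$. So no tree survives.

Conversely, choose $b>\max(1,\alpha_1,\dots,\alpha_L)$ with $\lambda_b>0$. The complete $b$-ary tree has positive probability. In this tree, a round can remove only the lowest remaining level, and it removes the level of height $r$ only if $\alpha_\ell>K-r$. If this tree does not survive, the layers $\ell_r$ must exist.

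For the sine, $\lambda_j$ is proportional to $\omega^{2j}/j!$ on odd $j$, so $\nu_1\to\infty$ in probability as $\omega\to\infty$. By \eqref{eq:rec} with $n=1$, we get $q_\ell(\ell+1)\to1$ for each $\ell\le L<K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scal}]
A binomial variable with mean at least $\alpha+1$ exceeds $\alpha$ with probability at least $1/2$. So \eqref{eq:rec} gives $q_\ell(\ell+1)\gtrsim(q_{\ell-1}(\ell)/\alpha)^p$, which iterates to the lower bound.

For the upper bound, we first check that $\PP(\nu_n\ge J)\le C_nJ^{-p}$ for each $n$. Fix $k>p$. Truncating the offspring at $J/k$ and applying the Chernoff bound gives
\[
\PP(\nu_{n+1}\ge J)\le\chi^n\,\PP(\nu_1>J/k)+\E\min\{1,(e\chi\nu_n/J)^k\},
\]
and both terms are $O(J^{-p})$ by induction.

Let $\bar q_\ell=\max_rq_\ell(r)$ and $\alpha\ge2K$. A vertex of $\B_\ell$ has at least $\alpha/2$ proper descendants in $\B_{\ell-1}$, hence at least $m=\alpha/(2K)$ of them in one generation. If that generation has at most $m/(6\bar q_{\ell-1})$ members, this has conditional probability at most $2^{-m}$. Therefore $\bar q_\ell\lesssim(\bar q_{\ell-1}/\alpha)^p+2^{-m}$. Iterate from $\bar q_0\le1$.
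\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deep}]
The branching process never dies out and has finite mean, so $\nu_n^{1/n}\to\chi$ almost surely \cite{AN72}. In the first case, put $n=\lceil(1+\delta/2)\log_\chi\alpha\rceil$. Then $\nu_n/\alpha\to\infty$ in probability, and eventually $Ln+1\le K$. The right side of \eqref{eq:rec} is $1-o(1)$, uniformly over $q_{\ell-1}(r)\ge q_0(1)/2$. By induction, $q_\ell(\ell n+1)=1-o(1)$ uniformly in $1\le\ell\le L$.

In the second case, each vertex of $\B_\ell$ has at least $\alpha-K$ proper descendants in $\B_{\ell-1}$, and each vertex has at most $K$ proper ancestors. Thus $(\alpha-K)|\B_\ell|\le K|\B_{\ell-1}|$. Since $\E|\B_0|\le K\chi^K$, we obtain
\[
\Err_L(\alpha)\le\E|\B_L|\le K\chi^K(\alpha/K-1)^{-L}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
By Assumption~\ref{ass:inc}, $\|\hat\theta_r-\theta_r\|\to0$. Let $\hat Y_r,\hat Z_r$ be the student's entries corresponding to $Y_r,Z_r$. The entries of $\hat\theta_r$ sum to zero, so $\E\hat Y_r=0$. Independence across patches gives
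\[
\|\hat Y_r-Y_r\|_2\le\|\hat Z_{r-1}-Z_{r-1}\|_2+\|\hat\theta_r-\theta_r\|\,\|Z_{r-1}\|_2+|\E Y_r|.
\]
We showed in the proof of Proposition~\ref{prop:tree} that $\E Y_r\to0$. Since $\phi$ is Lipschitz, the first claim follows by induction on $r$. The second follows from Theorem~\ref{thm:main} and Corollaries~\ref{cor:hier} and~\ref{cor:smooth}.
\end{proof}

\section{Conclusions and Future Directions}

For low-precision networks, a layer of width $d^\alpha$ is worth exactly one round of pruning of the Galton--Watson tree of the MSIM. Within this class, every one of the teacher's $K$ layers is needed. Together with the SGD theorem of \cite{Bru26}, this gives a target on Gaussian data that is learned end to end at depth $K$ and cannot be approximated in polynomial size at depth $K-1$.

Three questions remain. First, our limit takes $d\to\infty$ before $K$, and the regime of fixed filter size needs a different expansion. Second, the error jumps at integer width exponents, and we have not described the transition there. Finally, the optimal networks of Section~\ref{sec:upper} are built from the teacher's filters. We do not know whether SGD on a student that is too shallow or too narrow reaches the error $\Err(\ba)$.

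\end{document}
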